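# Distillable Randomness of Separable States Is Hard to Approximate under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distillable randomness of a bipartite quantum state counts the shared random bits that two parties can obtain per copy, less the classical bits that they exchange. Lami, Regula, Wang, and Wilde gave upper bounds on it that can be evaluated by semi-definite programming. We ask how accurate any efficiently computable bound can be. Assuming the exponential time hypothesis, we prove that no deterministic polynomial-time algorithm, given a separable state on $\mathbb C^d\otimes\mathbb C^d$, can tell whether one-way communication yields at least $\ell$ bits per copy or unrestricted two-way communication yields at most $2^{-\ell}$. Here $\ell=\log d/(\log\log d)^{O(1)}$. With no complexity assumption, we also give separable states on which the relative-entropy bound of Lami et al. is $\log d-O(\log\log d)$, while the true rate is $O(1/\log d)$. Both results rest on a strong converse for states formed from two locked encodings of one message.

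## I. Introduction

Two parties who hold many copies of a state $\rho_{AB}$ can turn them into shared uniform bits by local operations and classical communication (LOCC). The best rate, after the communication has been deducted, is the distillable randomness. Following [1], we write $R$ for this rate when only Alice sends messages, $R_\leftrightarrow$ when any number of rounds is allowed, and $\widetilde R_\leftrightarrow$ for the corresponding strong converse rate.

Devetak and Winter expressed $R$ as a regularized Holevo information [2]. To obtain estimates that can be computed, Ref. [1] introduced a correlation measure $\Gamma$ and two semi-definite restrictions $\Upsilon^A,\Upsilon^B$, and proved that
$$R\le R_\leftrightarrow\le\widetilde R_\leftrightarrow\le\Gamma\le\min\{\Upsilon^A,\Upsilon^B\}.$$
It left open the problem of finding tighter upper bounds. Wilde has since given a new one-way bound and shown that two rounds outperform one on every nontrivial qubit isotropic state [3].

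We determine how far this program can go in the worst case. Let $d$ be the local dimension, so that every rate is at most $\log d$.

1. There are separable states with $\Gamma\ge\log d-O(\log\log d)$ and $\widetilde R_\leftrightarrow=O(1/\log d)$. Regularizing $\Gamma$ does not help (Theorem 5).
2. Under the exponential time hypothesis (ETH), every deterministic polynomial-time upper bound fails almost as badly. For a constant $c$ and $\ell=\lfloor\log d/(\log\log d)^c\rfloor$, separable states with $R\ge\ell$ cannot be efficiently distinguished from those with $\widetilde R_\leftrightarrow\le2^{-\ell}$ (Theorem 10).

The second statement excludes, for all three rates, both additive approximation within nearly $\log d$ and multiplicative approximation within an almost polynomial factor.

The closest earlier result is due to Huang, who proved that computing $R$ to inverse-polynomial precision is NP-hard [4]. Harrow and Montanaro proved hardness at constant precision for optimization over separable states and for minimum output entropy, under an assumption implied by ETH [5]. We know of no earlier hardness result for $R_\leftrightarrow$. Regarding the first statement, Ref. [6] observed that a precursor of $\Gamma$ is trivial on separable Werner and isotropic states.

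The main obstacle is to bound a many-copy, many-round rate far below the mutual information. Theorem 3 does so when each party holds a locked encoding [7], [8] of the same message. Its copy-by-copy step is related to the additivity of locally accessible information for separable ensembles [9].

Our reduction borrows several further ideas. Copies of a superposed witness come from [10], the nearly linear sample size from [11], and the entropic analysis of collisions from [12]. We make the state computable without a witness by using a simulatable proof, as in [13], with a three-party gadget of the kind used in [14], [15].

Section II fixes notation, and Section III proves the converse. Section IV applies it to $\Gamma$. Section V builds states from Boolean formulas, Section VI proves the hardness theorem, and Section VII lists open questions.

## II. Notation

Logarithms are binary, $h$ is the binary entropy, and $T_B$ is the partial transpose. An operator $M$ is PPT if $M\ge0$ and $T_B(M)\ge0$.

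A protocol on $k$ copies exchanges $C$ bits in total and outputs a state with squared fidelity at least $1-\varepsilon$ to $\frac1D\sum_m|mm\rangle\langle mm|$. Its net rate is $(\log D-C)/k$. The quantity $\widetilde R_\leftrightarrow$ is the supremum, over $\varepsilon<1$, of the limit superior of the best net rate. By [2], every measurement of $A$ with outcome $W$ satisfies
$$R(\rho_{AB})\ge I(W;B).\tag{1}$$

The measure of [1] is $\Gamma(\rho)=\inf\{D(\rho\Vert\sigma):\sigma\ge0,\ \gamma(\sigma)\le1\}$. Here $\gamma(\sigma)$ is the infimum of $\operatorname{Tr}[K_A\otimes L_B]$ over Hermitian $K_A,L_B,V_{AB}$ with
$$T_B(V\pm\sigma)\ge0,\qquad K_A\otimes L_B\pm V\ge0.\tag{2}$$

Algorithms are deterministic and receive a state as a full matrix over $\mathbb Q(i)$. ETH asserts that 3-SAT has no algorithm whose running time is subexponential in the number of variables.

A *formula* is a 3-CNF formula with three distinct variables in each clause and at most five occurrences of each variable. We use the following standard consequence of sparsification [16], the quasi-linear PCP theorem [17], and degree reduction [18].

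**Gap problem.** There are constants $\zeta\in(0,1)$ and $c_0\in\mathbb N$ with the following property. Call a formula with $m$ clauses *far* if every assignment violates at least $\zeta m$ of them. Under ETH, no algorithm distinguishes satisfiable formulas from far ones in time $2^{m/(\log m)^{c_0}}$.

## III. Locked Families of States

Let $\{\alpha_x\}_{x\in\{0,1\}^n}$ be states with uniform average $\bar\alpha$. We call the family *$\eta$-locked* if
$$\mathbb E_x\left|\operatorname{Tr}[E(\alpha_x-\bar\alpha)]\right|\le\eta\operatorname{Tr}[E\bar\alpha]\quad\text{for all }E\ge0.$$
Equivalently, after any measurement outcome, a uniform message $X$ remains within $\ell_1$-distance $\eta$ of uniform. Conditional entropies of $X$ refer to this uniform message.

We obtain such families by *padding*. Suppose that an $n$-bit variable $U$ is within $\ell_1$-distance $\eta$ of uniform given any outcome of any measurement on some system. Let $\alpha_x$ be the state of that system together with a classical register holding $x\oplus U$. This family is $\eta$-locked, because every posterior of $X$ is a mixture of shifted posteriors of $U$.

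**Proposition 1 (Explicit Locking).** For $n\ge5$ and $2^{-n}\le\eta<1$, one can compute in time $2^{O(n)}$ an $\eta$-locked family $\{\sigma_x\}$ of rational states on a system $B$ of $9n$ qubits, with $H(X|B)=O(\log(n/\eta))$.

*Proof.* See Appendix A, which follows [8], [19]. ∎

Given families $\{\alpha_x\}$ on $A$ and $\{\sigma_x\}$ on $B$, define the separable state
$$\rho_{AB}=\frac1{2^n+1}\Big(\bar\alpha\otimes\bar\sigma+\sum_x\alpha_x\otimes\sigma_x\Big).\tag{3}$$
We treat the first term as a blank message $\bot$, with $\alpha_\bot=\bar\alpha$ and $\sigma_\bot=\bar\sigma$.

**Proposition 2 (Correlation Bounds).** For the state (3) and every measurement of $A$ with outcome $W$,
$$I(A;B)_\rho\ge n-H(X|A)-H(X|B)-2,$$
$$R(\rho)\ge n-H(X|W)-H(X|B)-2.$$

*Proof.* Let $X'$ be uniform on $\{0,1\}^n\cup\{\bot\}$. Since $X'$ is classical,
$$I(A;B)\ge I(A;X')-I(A;X'|B)\ge H(X')-H(X'|A)-H(X'|B).$$
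Revealing whether $X'=\bot$ shows that $H(X'|A)\le1+H(X|A)$, and likewise for $B$. For the second bound, replace $A$ by $W$ and use (1). ∎

**Theorem 3.** If both families are $\eta$-locked and $\eta<1/4$, then the state (3) satisfies
$$\widetilde R_\leftrightarrow(\rho)\le2\eta n+h(2\eta).$$

*Proof.* Fix $\varepsilon<1$ and a protocol on $k$ copies. We may measure its outputs $m,m'$ in the standard basis, as this cannot lower the fidelity. Let $T=(\tau,m,m')$, where $\tau$ is the transcript. The measurement operator of $T$ is a product $E_{\tau,m}\otimes F_{\tau,m'}$. Let $p$ and $q$ be the laws of $T$ on $\rho^{\otimes k}$ and on $(\bar\alpha\otimes\bar\sigma)^{\otimes k}$.

*Step 1: the protocol gives a test.* For each fixed list of Bob's messages, Alice's operators sum to the identity, and the same holds with the roles exchanged. Hence
$$e_m=\sum_\tau\operatorname{Tr}[E_{\tau,m}\bar\alpha^{\otimes k}],\qquad f_m=\sum_\tau\operatorname{Tr}[F_{\tau,m}\bar\sigma^{\otimes k}]$$
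satisfy $(\sum_me_m)(\sum_mf_m)=2^C$. Since $q(m,m)\le e_mf_m$, we get $\sum_m\sqrt{q(m,m)}\le2^{C/2}$.

Put $\nu=(1-\varepsilon)/4$. Let $\mathcal G$ be the event that $m=m'$ and $\sqrt{q(m,m)}\le2^{C/2}/(\nu D)$. Then $q(\mathcal G)\le2^C/(\nu D)$. At most $\nu D$ values of $m$ are excluded, so the fidelity condition and Cauchy–Schwarz give
$$2\sqrt\nu\le\sum_m\sqrt{p(m,m)/D}\le\sqrt{p(\mathcal G)}+\sqrt\nu.$$
Thus $p(\mathcal G)\ge\nu$. By the log-sum inequality,
$$\log D-C+2\log\nu\le\log\frac{p(\mathcal G)}{q(\mathcal G)}\le\mathbb E_p\Big[\log\frac{p(T)}{q(T)}\,\Big|\,\mathcal G\Big].\tag{4}$$

*Step 2: the test must learn the messages.* Generate $\rho^{\otimes k}$ from independent messages $X_1,\dots,X_k$, each uniform on $\{0,1\}^n\cup\{\bot\}$. Write $u$ for the uniform law of one or of all messages. Because the measurement operator is a product, their posterior given $T$ has the form
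$$P_T(x)=u(x)\,a_T(x)\,b_T(x)\,\frac{q(T)}{p(T)},$$
with $a_T,b_T\ge0$ and $\mathbb E_ua_T=\mathbb E_ub_T=1$.

Both $\mathbb E_{P_T}\log a_T$ and $\mathbb E_{P_T}\log b_T$ are at most $D(P_T\Vert u)$, by non-negativity of relative entropy. Therefore
$$\log\frac{p(T)}{q(T)}=\mathbb E_{P_T}\log(a_Tb_T)-D(P_T\Vert u)\le D(P_T\Vert u).$$

Let $X_{-i}$ denote all messages other than $X_i$. Let $\Delta_i$ be the total variation distance from uniform of the law of $X_i$ given $(X_{-i},T)$. By optimal coupling and Fano's inequality, that law has relative entropy at most $\phi(\Delta_i)$ to $u$, where $\phi(\Delta)=n\Delta+h(\Delta)$. Since $H(X_1\cdots X_k)\ge\sum_iH(X_i|X_{-i})$ for every distribution,
$$\log\frac{p(T)}{q(T)}\le\sum_{i=1}^k\mathbb E[\phi(\Delta_i)\mid T].\tag{5}$$

*Step 3: each message stays hidden.* Fix $i$, $x_{-i}$, and $T$. Contracting the other copies leaves a product operator on copy $i$, so
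$$\Pr[T|x]=\Pr[T|x_{-i},X_i=\bot]\;a(x_i)\,b(x_i).$$
Here $a,b\ge0$ have mean one. Locking gives $\mathbb E_u(1-a)_+\le\eta/2$, and likewise for $b$. Since $(1-ab)_+\le(1-a)_++(1-b)_+$, we obtain $\mathbb E_u(1-ab)_+\le\eta$. In particular, $\lambda=\mathbb E_u[ab]$ is at least $1-\eta$. It follows that
$$\lambda\Delta_i=\mathbb E_u(\lambda-ab)_+\le\eta+(\lambda-1)_+\le\lambda-(1-2\eta).$$
Multiply by $u(x_{-i})\Pr[T|x_{-i},X_i=\bot]$ and sum over $x_{-i}$ and $T\in\mathcal G$. With $p_i=\Pr[\mathcal G|X_i=\bot]$, this gives
$$p(\mathcal G)\,\mathbb E[\Delta_i|\mathcal G]\le p(\mathcal G)-(1-2\eta)p_i.$$

The variables $2^{-n/2}\big((2^n+1)\mathbf 1_{X_i=\bot}-1\big)$ are orthonormal. Bessel's inequality for $\mathbf 1_{\mathcal G}$ yields $\sum_i(p_i-p(\mathcal G))^2\le2^n$. Consequently,
$$\frac1k\sum_i\mathbb E[\Delta_i|\mathcal G]\le2\eta+\frac1\nu\sqrt{\frac{2^n}{k}}.\tag{6}$$
The function $\phi$ is concave, and it increases on $[0,1/2]$. Combining (4)–(6) and letting $k\to\infty$ proves the theorem. ∎

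## IV. A Nearly Maximal Gap for the $\Gamma$-Measure

**Proposition 4 (PPT States).** If $\rho_{AB}$ is a PPT state, then $\Gamma(\rho)=I(A;B)_\rho$.

*Proof.* See Appendix B. ∎

**Theorem 5.** For every large $d$, there is a separable state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$ such that $\widetilde R_\leftrightarrow(\rho)=O(1/\log d)$ and, for all $k\ge1$,
$$\tfrac1k\Gamma(\rho^{\otimes k})\ge\log d-O(\log\log d).$$

*Proof.* We use the non-explicit locking schemes of Fawzi, Hayden, and Sen [8]. For all large $n$, they provide an $n^{-2}$-locked family on $n+O(\log n)$ qubits whose message can be decoded exactly with a key of $O(\log n)$ bits. Take the largest $n$ that fits in dimension $d$, and use this family on both sides of (3).

The key length bounds $H(X|A)$ and $H(X|B)$, so Proposition 2 gives $I(A;B)\ge n-O(\log n)$. Proposition 4 applies to every tensor power of $\rho$. Theorem 3 gives $\widetilde R_\leftrightarrow(\rho)=O(1/n)$. ∎

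## V. States from Boolean Formulas

We now build a family that Alice can partly read if a given formula is satisfiable, and that is locked if the formula is far.

### A. A Simulatable Constraint System

Let $V$ consist of the pairs $(c,j)$, where $c$ is a clause and $j\in\mathbb Z_3$, and put $N=|V|=3m$. Throughout, $N$ is sufficiently large.

A *label* is a triple $(a,r,z)\in\mathbb F_8^3$. We identify the additive group of $\mathbb F_8$ with $\mathbb F_2^3$ and read $a$ as the values of the three literals of $c$. A label at $(c,j)$ thus assigns a bit to each variable of $c$. Let $\Omega$ be the set of labelled vertices. Two of them *conflict* in each of these cases:

1. They have the same vertex and different labels.
2. They lie at $(c,j)$ and $(c',j)$ and disagree on a common variable.
3. They lie at $(c,j)$ and $(c,j+1)$, with labels $(a,r,z)$ and $(a',r',z')$, and violate
$$ar+ar'+a'r+z+z'=1.\tag{7}$$

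A tuple of vertices is *sparse* if each variable occurs in the clauses of at most two entries, counted with multiplicity.

**Proposition 6 (Soundness and Simulation).** If the formula is far, every conflict-free subset of $\Omega$ has at most $(1-\zeta/3)N$ elements. If it is satisfiable, there is a random labelling $w$ of $V$ whose restriction to the vertices of any sparse tuple is uniform over their conflict-free labellings.

*Proof.* See Appendix C. ∎

### B. A Symmetric State

Set
$$\theta=\frac\zeta{100},\quad\delta=\lceil\log N\rceil^{-c_0-3},\quad K_0=\lfloor\delta N\rfloor,\quad s=\lceil\delta^{-3/2}\rceil.$$
A tuple of vertices is *good* if it is sparse and has at most $(1+\theta)K_0^2/(2N)$ pairs of equal entries. Sub-tuples of good tuples are good. Let $g_K$ be the fraction of good tuples in $V^K$. We fix an integer $K$ with
$$(1-\theta)K_0\le K\le K_0,\qquad g_K\ge\tfrac12g_{K-s}>0.\tag{8}$$

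Draw a uniform good tuple in $V^K$ and then a uniform conflict-free labelling of its vertices. Let $P$ be the resulting law on $\Omega^K$, and let $[x]$ denote the multiset of entries of $x\in\Omega^K$. Define
$$|\psi\rangle=\sum_{x\in\Omega^K}\sqrt{P(x)}\;\big|[x]\big\rangle_{A_0}\,|x_1\rangle\cdots|x_K\rangle.\tag{9}$$
This definition makes no use of a satisfying assignment. We call the last $K$ registers *particles*. Their state is supported on the space $\mathcal H$ of permutation-invariant vectors that vanish outside the support of $P$.

**Proposition 7 (Nearly Pure Marginals).** An integer satisfying (8) exists. If the formula is satisfiable, there is a measurement of $A_0$ such that, for every outcome, the state $\mu$ of any $s$ particles satisfies $\Vert\mu\Vert_\infty\ge1/2$ and has diagonal entries at most $2N^{-s}$.

*Proof.* See Appendix D. ∎

**Proposition 8 (Mixed Marginals).** If the formula is far and $1\le j\le\theta K$, then the $j$-particle marginal of every state on $\mathcal H$ has operator norm at most $e^{-\theta^2\delta j/2}$.

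*Proof.* See Appendix E. ∎

Measuring groups of $s$ particles and hashing the outcomes turns this difference in purity into a difference in Alice's knowledge.

**Proposition 9 (Family from a Formula).** In time $2^{O(\delta N\log N)}$, one can compute integers $t\le n$, with $t=\Theta(\delta^{5/2}N)$ and $n=O(\delta N\log N)$, and a family $\{\alpha_x\}_{x\in\{0,1\}^n}$ over $\mathbb Q(i)$ of dimension $2^{O(\delta N\log N)}$, such that:

1. If the formula is satisfiable, some measurement has $H(X|W)\le n-t/2000+1$.
2. If the formula is far, the family is $2^{-t/5000}$-locked.

*Proof.* See Appendix F. ∎

## VI. Hardness of Approximating the Distillable Randomness

Put $c=2c_0+6$ and $\ell(d)=\lfloor\log d/(\log\log d)^c\rfloor$.

**Theorem 10.** Assume ETH. No polynomial-time algorithm, given a separable state $\rho$ on $\mathbb C^d\otimes\mathbb C^d$, distinguishes for all large $d$ between
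$$R(\rho)\ge\ell(d)\qquad\text{and}\qquad\widetilde R_\leftrightarrow(\rho)\le2^{-\ell(d)}.$$
This remains true if a decomposition of $\rho$ into product states is supplied.

*Proof.* Given a formula, compute $\{\alpha_x\}$ by Proposition 9. Compute $\{\sigma_x\}$ by Proposition 1 with $\eta=2^{-\lfloor\kappa t\rfloor}$. Since $\log n=o(t)$, we can fix a constant $0<\kappa\le1/5000$ so small that $H(X|B)\le t/4000$. Form the state (3), and embed both systems in dimension $d$, with $\log d=\Theta(\delta N\log N)$.

If the formula is satisfiable, Proposition 2 gives $R(\rho)\ge t/4000-3$. If it is far, both families are $\eta$-locked, and Theorem 3 gives
$$\widetilde R_\leftrightarrow(\rho)\le2\eta n+h(2\eta)\le2^{-\kappa t/2}.$$

We have $\log\log d=\Theta(\log N)$ and $t=\Theta\big(\log d/(\log N)^{(3c_0+11)/2}\big)$. Hence $\ell(d)=o(t)$, and the two kinds of formula produce the two cases of the theorem.

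The construction followed by a polynomial-time algorithm takes time $d^{O(1)}=2^{O(m/(\log m)^{c_0+2})}$. This contradicts the hardness of the gap problem. ∎

**Corollary 11.** Assume ETH, and let a polynomial-time algorithm output a number $U(\rho)\ge R(\rho)$ for every state. For infinitely many $d$, there is a separable state on $\mathbb C^d\otimes\mathbb C^d$ with $U(\rho)\ge\ell(d)$ and $\widetilde R_\leftrightarrow(\rho)\le2^{-\ell(d)}$.

*Proof.* Otherwise, comparing $U(\rho)$ with $\ell(d)$ would contradict Theorem 10. ∎

Both thresholds in Theorem 10 are optimal up to the power of $\log\log d$ in $\ell(d)$. The first cannot exceed $\log d$.

For the second, note that $R\ge1$ implies $I(A;B)\ge1$. Conversely, $I(A;B)\ge1/2$ implies $\Vert\rho-\rho_A\otimes\rho_B\Vert_1=\Omega(1/\log d)$ by continuity of entropy. Local measurements retain an $\Omega(1/d)$ fraction of this distance [20], so Pinsker's inequality and (1) give $R\ge d^{-O(1)}$. The mutual information therefore distinguishes $R\ge1$ from $R\le d^{-c'}$ for a large enough constant $c'$.

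## VII. Conclusion

We have shown that two locked encodings of a message yield almost no distillable randomness, whatever the number of rounds. As a result, the bound $\Gamma$ can miss the true rate by almost $\log d$. Under ETH, no polynomial-time bound reduces this worst-case error by more than a power of $\log\log d$. Accurate efficient bounds must then rely on structure beyond separability.

It remains open whether a comparable gap is NP-hard, and whether the power of $\log\log d$ can be removed. An unconditional version of Corollary 11 for semi-definite programs of polynomial size would also be of interest. The methods of [21], [22] may be relevant there.

## Appendix A: Proof of Proposition 1 (Explicit Locking)

Let $\mathbb F$ be the field with $2^{8n}$ elements and $\operatorname{tr}$ its trace to $\mathbb F_2$. Fix $\mathcal K\subset\mathbb F$ of size $\lceil12/\eta\rceil$. For $a\in\mathcal K$ and $y\in\mathbb F$, put
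$$|e_{a,y}\rangle=2^{-4n}\sum_{v\in\mathbb F}(-1)^{\operatorname{tr}(av^3+yv)}|v\rangle.$$
For each $a$, these vectors form an orthonormal basis. By Weil's bound, vectors from different bases have inner product at most $2\cdot2^{-4n}$ in modulus.

By [23], there is a polynomial-time map $\mathrm{Ext}(y,r)\in\{0,1\}^n$, with a seed $r$ of $O(\log(n/\eta))$ bits, that has the following property. If $y$ has min-entropy at least $2n$ and $r$ is uniform and independent of $y$, the output is within total variation distance $\eta/4$ of uniform.

Draw $a,y,r$ uniformly, prepare $|e_{a,y}\rangle$, and pad with $U=\mathrm{Ext}(y,r)$. Given $(a,r)$, the message can be decoded exactly. Hence $H(X|B)=O(\log(n/\eta))$.

It suffices to check the padding condition for a rank-one outcome, described by a unit vector $\varphi$. The posterior of $(a,y)$ is $|\langle\varphi|e_{a,y}\rangle|^2/|\mathcal K|$. At most $2^{4n}$ pairs have posterior above $2^{-4n}$. Their Gram matrix has norm at most $3$ by Gershgorin's theorem, so their total posterior is at most $3/|\mathcal K|\le\eta/4$.

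Conditioned on the remaining pairs, each $y$ has probability at most $2|\mathcal K|2^{-4n}\le2^{-2n}$. The seed remains uniform and independent. Thus $U$ is within total variation distance $\eta/2$ of uniform, which is $\ell_1$-distance $\eta$. ∎

## Appendix B: Proof of Proposition 4 (PPT States)

The choice $\sigma=V=\rho_A\otimes\rho_B$ gives $\Gamma(\rho)\le I(A;B)$.

Conversely, let $\sigma\ge0$ and $\omega=K_A\otimes L_B$ satisfy (2). Then $\omega\ge0$. After changing both signs if needed and adding small multiples of the identity, we may take $K_A,L_B>0$. Every PPT operator $M$ satisfies
$$\operatorname{Tr}[M\sigma]\le\operatorname{Tr}[MV]\le\operatorname{Tr}[M\omega].\tag{10}$$

Suppose first that $\rho,\sigma>0$. Lieb's triple-matrix inequality, in the form given in [24], states that
$$\operatorname{Tr}e^{\ln\sigma-\ln\omega+\ln\rho}\le\int_{\mathbb R}\beta_0(y)\operatorname{Tr}[\sigma M_y]\,dy,$$
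where $M_y=\omega^{-(1+iy)/2}\rho\,\omega^{-(1-iy)/2}$ and $\beta_0$ is a fixed probability density.

Each $M_y$ is PPT because $\omega$ is a product, and $\operatorname{Tr}[M_y\omega]=1$. By (10), the integral is at most one. The Peierls–Bogoliubov inequality then gives $\operatorname{Tr}[\rho(\ln\sigma-\ln\omega)]\le0$. Therefore
$$D(\rho\Vert\sigma)\ge D(\rho\Vert\omega)\ge I(A;B)-\log\operatorname{Tr}\omega.$$

In the singular case, mix $\sigma$ with $\omega$, which preserves (10), and mix $\rho$ with the maximally mixed state. Remove the perturbation of $\rho$ first and then that of $\sigma$. Taking the infimum of $\operatorname{Tr}\omega$ gives $D(\rho\Vert\sigma)\ge I(A;B)$ whenever $\gamma(\sigma)\le1$. ∎

## Appendix C: Proof of Proposition 6 (Soundness and Simulation)

Adding the three instances of (7) for one clause gives
$$(a_0+a_1+a_2)(r_0+r_1+r_2)=1.\tag{11}$$

Consider a conflict-free set. For each $j$, its elements at the vertices $(c,j)$ define a partial assignment, which we extend to an assignment $\xi_j$. Put $\xi=\xi_0\oplus\xi_1\oplus\xi_2$. Since three is odd, the value of a literal under $\xi$ is the sum of its three values.

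If all three vertices of a clause are present, (11) shows that $\xi$ satisfies that clause. For a far formula, at least $\zeta m=\zeta N/3$ vertices are therefore absent. Each vertex is present at most once, which proves the first claim.

Now let $\xi$ be a satisfying assignment. Choose $\xi_0,\xi_1,\xi_2$ uniformly subject to having sum $\xi$. This determines every $a_j$. Independently for each clause, choose $r_0,r_1,r_2$ uniformly subject to (11), choose $z_0$ uniformly, and solve (7) for $z_1,z_2$. The third equation holds by (11).

A sparse tuple exposes at most two of the three shares of each variable, so the exposed shares are independent uniform bits. It contains at most two vertices of each clause, so the exposed $r_j$ are also independent and uniform. In each exposed clause, one exposed $z_j$ is uniform and independent of these data. The other, if present, is fixed by (7). These free values parametrize the conflict-free labellings bijectively. ∎

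## Appendix D: Proof of Proposition 7 (Nearly Pure Marginals)

Draw $K_0$ independent uniform vertices. The expected number of equal pairs is at most $K_0^2/(2N)$. The expected number of triples of entries that share a variable is $O(K_0^3/N^2)=O(\delta^2K_0)$.

By Markov's inequality, with probability at least $\theta/2$ there are at most $(1+\theta)K_0^2/(2N)$ equal pairs and at most $r$ such triples, for an integer $r=O(\delta^2K_0)$. Deleting $r$ suitable entries then leaves a good tuple. A union bound over the deleted positions gives
$$g_{K_0-r}\ge\tfrac\theta2K_0^{-r}=2^{-O(\delta^2K_0\log N)}.$$
If (8) failed for every $K$, stepping down from $K_0-r$ in steps of $s$ would give $g_{K_0-r}\le2^{-\Omega(\delta^{3/2}K_0)}$. This is impossible, because $\delta^{1/2}\log N\to0$.

Let the formula be satisfiable. Take $w$ from Proposition 6 and independent uniform cube roots of unity $\chi_v$. With $\Pi$ the projection onto tuples whose vertices are good, define the unit vectors
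$$|\varphi\rangle=N^{-1/2}\sum_v\chi_v|v,w_v\rangle,\qquad|\Psi_{w,\chi}\rangle=g_K^{-1/2}\,\Pi|\varphi\rangle^{\otimes K}.$$

A vertex occurs at most twice in a good tuple. Averaging over $\chi$ therefore removes all matrix entries between different multisets of vertices. By Proposition 6, the $(x,x')$ entry of $\mathbb E|\Psi_{w,\chi}\rangle\langle\Psi_{w,\chi}|$ is $P(x)$ if $[x]=[x']$, and zero otherwise. This is the particle marginal of (9). Hence a measurement of $A_0$ prepares this ensemble [25].

For $v'\in V^{K-s}$, let $f(v')$ be the probability that $s$ uniform vertices extend $v'$ to a good tuple. Then $\mathbb Ef=g_K$, and $f$ vanishes unless $v'$ is good. By Cauchy–Schwarz, the $s$-particle marginal $\mu$ of $\Psi_{w,\chi}$ satisfies
$$\langle\varphi|^{\otimes s}\mu|\varphi\rangle^{\otimes s}=\frac{\mathbb Ef^2}{g_K}\ge\frac{g_K}{g_{K-s}}\ge\frac12.$$
Each diagonal entry of $\mu$ is at most $N^{-s}g_{K-s}/g_K\le2N^{-s}$. ∎

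## Appendix E: Proof of Proposition 8 (Mixed Marginals)

Information is measured in nats in this appendix. By convexity, it suffices to treat a unit vector $\Psi\in\mathcal H$. Put $j'=K-j$, so that $j'\ge(1-\theta)^2K_0\ge\delta N/2$ and $j'\ge j$. Write a tuple as $(x,y)\in\Omega^j\times\Omega^{j'}$.

Let $b,e$ be leading Schmidt vectors of $\Psi$. The operator norm in question is at most $S^2$, where
$$S=\sum_{x,y}|\Psi(x,y)\,b(x)\,e(y)|.$$
Define probability laws $Q=|\Psi\,b\,e|/S$ and $\bar P=|\Psi|^2$. The latter is exchangeable. Then
$$-\ln S^2=D(Q\Vert\bar P)+D\big(Q\,\big\Vert\,|b|^2\otimes|e|^2\big)\ge D(Q\Vert\bar P)+I(X;Y)_Q.$$
Suppose for contradiction that
$$D(Q\Vert\bar P)+I(X;Y)_Q\le\theta^2\delta j/2.\tag{12}$$

Choose $i\in[j]$ and $l\in[j']$ uniformly, and set $Z=(i,l,X_{<i},Y_{<l})$. Let $p_Z$ and $q_Z$ be the laws of $X_i$ and $Y_l$ given $Z$ under $Q$. Call a pair of labelled vertices *bad* if they are equal or conflict. We compare
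$$\pi_0=\mathbb E\,(p_Z\otimes q_Z)(\text{bad}),\qquad\pi_1=Q\big[(X_i,Y_l)\text{ is bad}\big].$$

*Lower bound on $\pi_0$.* By exchangeability, $X_i$ and $Y_l$ have the same law $\bar p_Z$ given $Z$ under $\bar P$. For fixed $l$, apply the chain rule to $D(Q\Vert\bar P)$, revealing $Y_{<l}$ first and then $X$. For fixed $i$, reveal $X_{<i}$ first and then $Y$. By (12),
$$\mathbb E\,D(p_Z\Vert\bar p_Z)\le\delta,\qquad\mathbb E\,D(q_Z\Vert\bar p_Z)\le\delta.$$
Pinsker's inequality shows that $r_Z=\min\{p_Z,q_Z\}$ has expected total mass $1-o(1)$.

The Motzkin–Straus theorem [26] states that a graph with adjacency matrix $G$ and independence number $\alpha$ satisfies $r^T(I+G)r\ge\Vert r\Vert_1^2/\alpha$ for all $r\ge0$. Apply it to $r_Z$ and the conflict graph. Proposition 6 and Jensen's inequality give
$$N\pi_0\ge\frac{1-o(1)}{1-\zeta/3}\ge1+\frac\zeta3.\tag{13}$$

*Upper bound on $\pi_1$.* Tuples in the support of $Q$ are conflict-free, and each entry occurs at most twice. Let $F$ count the positions among the first $j$ whose entry occurs twice in the whole tuple. Then $\pi_1\le\mathbb E_QF/(jj')$.

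Under $\bar P$, given the multiset, the first $j$ entries are sampled without replacement. Each draw is a repeated entry with conditional probability at most $\beta=(1+\theta)K_0^2/(Nj')$. Thus $\ln\mathbb E_{\bar P}e^{\theta F}\le j\beta(e^\theta-1)$. The variational formula for relative entropy gives
$$\theta\,\mathbb E_QF\le\theta^2\delta j/2+j\beta\theta(1+\theta).$$
Since $\theta\le1/100$, it follows that
$$N\pi_1\le\theta+\frac{(1+\theta)^2}{(1-\theta)^4}\le1+8\theta.\tag{14}$$

*Comparison.* The chain rule in both arguments gives $I(X_i;Y_l|Z)=I(X;Y)/(jj')$, which is at most $\theta^2/N$ by (12). Using data processing and $D(p\Vert q)\ge\sum(\sqrt p-\sqrt q)^2$, we get
$$(\sqrt{\pi_0}-\sqrt{\pi_1})^2\le\theta^2/N.$$
With (13) and (14), this yields $1+\zeta/3\le(1+5\theta)^2\le1+11\theta$. That contradicts $\theta=\zeta/100$. ∎

## Appendix F: Proof of Proposition 9 (Family from a Formula)

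*Construction.* Take $t=\lfloor\theta K/s\rfloor$ disjoint groups of $s$ particles and discard the rest. Each group has dimension $q=|\Omega|^s$.

Let $\mathcal S$ be an eight-wise independent list of $2^b$ vectors in $\{\pm1\}^q$, with $b=8\lceil\log q\rceil$. Such a list is obtained by evaluating polynomials of degree less than eight over a binary field and taking traces. The operators $2^{-b}|v\rangle\langle v|$, for $v\in\mathcal S$, form a measurement. Apply it to each group, obtaining $Y\in\{0,1\}^{bt}$.

Draw $G$ uniformly from the field with $2^{bt}$ elements. Let $U$ consist of $G$ and the first $bt-\lceil t/2000\rceil$ bits of the product $GY$. This is a two-universal hash together with its seed, and it has length $n=2bt-\lceil t/2000\rceil$. Define $\alpha_x$ by padding, as the state of $A_0$ and $x\oplus U$.

All of this, including $K$, can be computed by enumeration in time $2^{O(\delta N\log N)}$. By the parametrization in Appendix C, which holds for every formula, each nonzero $P(x)$ equals $2^{-e}/(g_KN^K)$ for an integer $e$ depending only on $[x]$. Replacing $2^{-e/2}$ by $(1+i)^{-e}$ in (9) is a diagonal unitary on $A_0$. After this change, all entries of $\alpha_x$ lie in $\mathbb Q(i)$.

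*Satisfiable formulas.* We use a fourth-moment argument, as in [27]. Condition on an outcome of the measurement in Proposition 7, and let $\mu$ be the state of one group. Its outcome $v$ has probability $2^{-b}(1+f(v))$, where
$$f(v)=\sum_{i<j}2\operatorname{Re}(\mu_{ij})\,v_iv_j.$$
Since $\operatorname{Tr}[\mu\mu^T]\ge0$,
$$\mathbb Ef^2=\operatorname{Tr}\mu^2+\operatorname{Tr}[\mu\mu^T]-2\sum_i\mu_{ii}^2\ge\tfrac14-4N^{-s}\ge\tfrac15.$$

Bonami's inequality for quadratic polynomials gives $\mathbb Ef^4\le81(\mathbb Ef^2)^2$, and eight-wise independence suffices for it. Hölder's inequality then gives $(\mathbb E|f|)^2\ge\mathbb Ef^2/81$. By Pinsker's inequality, each group's outcome has entropy at most $b-10^{-3}$.

By subadditivity, $U$ has conditional entropy at most $2bt-t/1000\le n-t/2000+1$. Alice also reads $x\oplus U$, so the same bound holds for $H(X|W)$.

*Far formulas.* Conditioned on any outcome on $A_0$, the particles are in a state $\mu$ on $\mathcal H$. Every $q\times q$ matrix $M$ satisfies
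$$\mathbb E_v|\langle v|M|v\rangle|^2=|\operatorname{Tr}M|^2+\sum_{i<j}|M_{ij}+M_{ji}|^2\le|\operatorname{Tr}M|^2+2\Vert M\Vert_2^2.$$
This is an inequality between positive semi-definite Hermitian forms, so it passes to tensor powers.

Write $\mu_J$ for the marginal on a set $J$ of groups. Proposition 8 gives
$$2^{bt}\sum_y\Pr[Y=y]^2\le\sum_{J\subseteq[t]}2^{|J|}\operatorname{Tr}\mu_J^2\le\big(1+2e^{-\theta^2\delta s/2}\big)^t=2^{o(t)},$$
because $\delta s\to\infty$.

By the leftover hash lemma, $U$ is within $\ell_1$-distance $2^{-t/4000+o(t)}\le2^{-t/5000}$ of uniform. This holds for every outcome on $A_0$, so the padded family is $2^{-t/5000}$-locked. ∎
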